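# On the Worst-Case Rate of the SOR-Additive Method with $q$ Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a symmetric positive definite system $Ax=b$ of order $n$, we study the multisplitting method that averages forward and backward SOR sweeps in $q$ fixed orderings of the unknowns. We ask how much the additional orderings improve the rate that can be guaranteed for all matrices, measured relative to the smallest eigenvalue of the diagonally scaled matrix. No choice of orderings and relaxation parameter $\omega$ gives a rate above order $q/n$. If $n\ge C_0q^6\log(2q)$, with $C_0$ an absolute constant, most families of orderings attain this order at $\omega=q/n$. For the same families the Gauss–Seidel value $\omega=1$ gives exact order $q^2/n^2$. For prime $q\le\sqrt n$ we construct explicit orderings that are optimal up to a factor of order $\sqrt{\log q}$.

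*Key words and phrases:* multisplitting methods, SOR-additive method, orderings, optimum relaxation parameter, $m$-step preconditioners.

*AMS Subject Classification:* 65F10.

## 1 Introduction

Consider the linear system

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{n,n}$, $n\ge2$, is symmetric positive definite with diagonal part $D$. A multisplitting method [7] applies several splittings to the same iterate, on different processors, and averages the results. The SOR-additive method of [1] averages one forward and one backward SOR sweep. In [6], Hadjidimos and Yeyios determined its optimum parameter for 2-cyclic matrices. They also showed (Thm 3.4 there) that any $q$ P-regular splittings and their transposes give a convergent method and positive definite $m$-step preconditioners. This raises the question of what is gained by taking $q>1$.

The natural way to obtain $q$ SOR splittings is to order the unknowns in $q$ ways. Let $\Pi=(\prec_1,\dots,\prec_q)$ be a family of linear orderings of $\{1,\dots,n\}$. Let $L_k$ have $(i,j)$ entry $-A_{ij}$ if $j\prec_k i$, and $0$ otherwise. For $0<\omega<2$ set

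$$P_k=\frac1\omega D-L_k,\qquad M^{-1}=\frac1{2q}\sum_{k=1}^q\left(P_k^{-1}+P_k^{-T}\right),\qquad H=I-M^{-1}A. \tag{1.2}$$

The method is $x^{(m+1)}=Hx^{(m)}+M^{-1}b$. We define its *worst-case rate* by

$$\gamma(\Pi,\omega)=\inf_A\ \frac{1-\rho(H)}{\lambda},\qquad \lambda=\lambda_{\min}(D^{-1}A), \tag{1.3}$$

where $\rho$ denotes spectral radius and $A$ ranges over all symmetric positive definite matrices of order $n$. Thus the orderings are chosen once and must serve every matrix. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and logarithms are to base 2.

The usual estimates for a single sweep (cf. [8], [9], [12]) give, for every $\Pi$,

$$\gamma(\Pi,\omega)\ge c\,\frac{\omega(2-\omega)}{1+(\omega n)^2}. \tag{1.4}$$

This has order $n^{-2}$ at $\omega=1$ and order $n^{-1}$ at best, whatever the value of $q$. The loss of $n^2$ does occur for the Gauss–Seidel method [12] and for its symmetric version [13].

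At the other extreme, let $\Pi$ consist of all $n!$ orderings. Then $H$ is the expected iteration matrix of a randomly ordered sweep, and [11] gives $\gamma(\Pi,1)\ge c/n$. The recent work [14] shows that the loss in $n$ disappears if a fresh random ordering is drawn for every sweep. Averages of freshly drawn random projections are analyzed in [10]. These results do not treat a small fixed family, and we know of no earlier bound for (1.3) that improves with $q$.

In Section 2 we express the rate through a least squares problem. In Section 3 we prove that $\gamma(\Pi,\omega)\le Cq/n$ for all $\Pi$ and all $\omega\in(0,2)$. In particular, a fixed family with no loss in $n$ must contain at least $cn$ orderings. In Section 4, for prime $q\le\sqrt n$, we construct orderings for which (1.4) holds with $n$ replaced by $(n/q)\sqrt{\log q}$. Finally, in Section 5 we prove that if $n\ge C_0q^6\log(2q)$, then most families satisfy

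$$c\,\frac{\omega(2-\omega)}{1+(\omega n/q)^2}\le\gamma(\Pi,\omega)\le C\,\frac{\omega}{1+(\omega n/q)^2},\qquad 0<\omega<2. \tag{1.5}$$

In this range, and for $\omega$ bounded away from 2, averaging $q$ orderings therefore has the same effect on the worst-case rate as dividing the order of the system by $q$. The gain is linear in $q$ at the optimum $\omega$ and quadratic in $q$ at $\omega=1$.

## 2 Basic Estimates

Replacing $A$ by $D^{-1/2}AD^{-1/2}$ replaces $H$ by a similar matrix, so we assume $D=I$ from now on. Then $\lambda\le1$, $\lambda_{\max}(A)\le n$, and $A=V^TV$, where $V$ is nonsingular with unit columns $v_1,\dots,v_n$. We write $|\cdot|$ for the Euclidean norm and put $\tau=1/\omega-1/2>0$.

For $f\in\mathbb R^n$ let

$$y^k=P_k^{-1}f,\quad k=1(1)q,\qquad Y^2=\frac1q\sum_{k=1}^q|y^k|^2 .$$

Since $P_k+P_k^T=2\tau I+A$, we have

$$f^TP_k^{-1}f=f^Ty^k=(y^k)^T\left(\tau I+\tfrac12A\right)y^k\le f^T\left(\tau I+\tfrac12A\right)^{-1}f, \tag{2.1}$$

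where the inequality follows from the Cauchy–Schwarz inequality applied to $f^Ty^k$. Hence the extreme eigenvalues of $M^{-1}A$ satisfy

$$\nu_{\min}=\min_{f\ne0}\frac{f^TM^{-1}f}{f^TA^{-1}f}\le\frac{\lambda}{\tau+\lambda/2},\qquad \nu_{\max}\le\frac{n}{\tau+n/2}. \tag{2.2}$$

Moreover, $1-\rho(H)=\min\{\nu_{\min},\,2-\nu_{\max}\}$.

**Lemma 2.1**

Let $\Lambda^2\ge n$ and $K\ge1$. Suppose that for every $A$ and $f$ there is a vector $z$ with

$$|z|^2+|f-V^Tz|^2\le K(\omega^{-2}+\Lambda^2)\,Y^2. \tag{2.3}$$

Then

$$\gamma(\Pi,\omega)\ge\frac{\omega(2-\omega)}{4K(1+\omega^2\Lambda^2)}.$$

**Proof**

By (2.1), $f^TM^{-1}f\ge\tau Y^2$. On the other hand,

$$f^TA^{-1}f=|V^{-T}f|^2\le2|z|^2+\frac2\lambda|f-V^Tz|^2\le\frac{2K}\lambda(\omega^{-2}+\Lambda^2)Y^2 .$$

Thus $\nu_{\min}\ge\lambda\tau/[2K(\omega^{-2}+\Lambda^2)]$. Since $\tau\le\omega^{-2}/2$, (2.2) also gives $2-\nu_{\max}\ge4\tau/(\omega^{-2}+\Lambda^2)$. The result follows from $2\tau\omega^2=\omega(2-\omega)$. □

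The choice $z=0$, with $\|P_k\|_2\le1/\omega+n$, gives (1.4). To find a better $z$ we write the equation $P_ky^k=f$ as

$$f_i=\frac{y_i^k}{\omega}+\Big\langle v_i,\sum_{j\prec_k i}y^k_jv_j\Big\rangle . \tag{2.4}$$

This is the familiar Kaczmarz form of a sweep. The partial sums form a path that starts at the origin and makes one relaxed projection onto each hyperplane $\langle v_i,z\rangle=f_i$. Condition (2.3) says that if all $q$ paths take short steps, then a single point is close to the hyperplanes in mean square.

Suppose that each $\prec_k$ sorts the indices by a label $t_k(i)\in\{0,\dots,q-1\}$, and that $t_k$ takes each value at most $2n/q$ times. Put

$$\xi_k(t)=\sum_{j:\,t_k(j)<t}y^k_jv_j,\qquad \varepsilon_k(i)=f_i-\langle v_i,\xi_k(t_k(i))\rangle,\qquad\theta=\frac1\omega+\frac{2n}q . \tag{2.5}$$

By (2.4), $|\varepsilon_k(i)|\le|y^k_i|/\omega+\sum_{j:\,t_k(j)=t_k(i)}|y^k_j|$. Consequently, for all $k$ and $t$,

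$$\sum_{i:\,t_k(i)=t}\varepsilon_k(i)^2\le\theta^2\sum_{i:\,t_k(i)=t}(y_i^k)^2,\qquad |\xi_k(t)|^2\le n|y^k|^2. \tag{2.6}$$

## 3 Upper Bounds for the Rate

Slowly rotating hyperplanes are known to make a single sweep slow (see the example in Section 3 of [9]). We arrange $q$ such rotations in orthogonal planes, so that all the sweeps are slow on the same vector.

Let $w_1,\dots,w_n$ be unit vectors with Gram matrix $W$, let $0<\lambda\le1/2$, and set

$$A=\lambda I+(1-\lambda)W,\qquad\sigma=\tau+\lambda/2 . \tag{3.1}$$

In our constructions $W$ is singular, so $\lambda$ is the smallest eigenvalue of $A$.

A *$k$-path* is a sequence of steps $y_iw_i$ made in the order $\prec_k$. We denote the midpoint of step $i$ by $\mu_i$. For a $k$-path on all $n$ indices that starts at the origin,

$$(P_ky)_i=\sigma y_i+(1-\lambda)\langle w_i,\mu_i\rangle . \tag{3.2}$$

**Lemma 3.1**

If such a path also ends at the origin, and $u_i=f_i-\langle w_i,\mu_i\rangle$, then

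$$f^TP_k^{-1}f\le32\,\sigma|y|^2+2|u|^2/\sigma .$$

**Proof**

By (2.1), $N(g)=(g^TP_k^{-1}g)^{1/2}$ is a norm and $N(g)\le|g|/\sqrt\sigma$. Since the path is closed, $y^TWy=0$, and therefore $N(P_ky)^2=\sigma|y|^2$. By (3.2), $f=(P_ky-\sigma y)/(1-\lambda)+u$. Hence $N(f)\le4\sqrt\sigma|y|+|u|/\sqrt\sigma$. □

Let $E_1,\dots,E_q$ be mutually orthogonal planes, and let $e_k(\varphi)$ be the unit vector of $E_k$ with polar angle $\varphi$. We write $\mathbf 1_B$ for the indicator vector of a set $B$.

**Lemma 3.2**

Let $n\ge64q$ and let $\Omega$ be a set of at least $n/4$ indices. There are a set $B\subset\Omega$ and unit vectors $w_i\in E_1\oplus\dots\oplus E_q$, $i\in\Omega$, with the following properties.

(i) $|B|\ge n/8$ and $\sum_{i\in B}w_i=0$.

(ii) For every $k$ there is a $k$-path on $\Omega$ that lies in $E_k$, starts and ends at $\sqrt q\,e_k(0)$, and satisfies

$$\sum_{i\in\Omega}y_i^2\le \frac{Cq^2}n,\qquad\sum_{i\in\Omega}\big(\mathbf 1_B(i)-\langle w_i,\mu_i\rangle\big)^2\le\frac{Cq^2}n .$$

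**Proof**

For each $k$, cut $\Omega$ into groups of between $2q$ and $4q$ indices that are consecutive in $(\Omega,\prec_k)$. Every index lies in $q$ groups, so any $s$ groups together contain at least $2s$ indices. By Hall's marriage theorem the groups have distinct representatives. There are at most $|\Omega|/2$ groups. Let $B$ consist of the indices in $\Omega$ that are not representatives, so that $|B|\ge n/8$.

For $i\in B$ put

$$\varphi_k(i)=\frac{2\pi}{|B|}\,\#\{j\in B:j\prec_k i\},\qquad w_i=\frac1{\sqrt q}\sum_{k=1}^qe_k(\varphi_k(i)).$$

For each $k$ these angles are equally spaced around the circle, which proves (i).

Fix $k$. Let $\psi_r$ be $2\pi/|B|$ times the number of elements of $B$ in the first $r$ groups of $\prec_k$. These angles increase from $0$ to $2\pi$, with increments at most $\delta=64\pi q/n$. For the representative $j$ of the $r$th group set

$$w_j=e_k\Big(\frac{\psi_{r-1}+\psi_r+\pi}2\Big),\qquad y_j=2\sqrt q\,\sin\frac{\psi_r-\psi_{r-1}}2 .$$

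This step is the chord from $\sqrt q\,e_k(\psi_{r-1})$ to $\sqrt q\,e_k(\psi_r)$. All other steps of the $k$-path are zero. Thus $\sum y_i^2\le2\pi q\delta\le Cq^2/n$.

A chord is orthogonal to the radius through its midpoint, so $\langle w_j,\mu_j\rangle=0$ at these representatives. The same holds at the representatives for the other orderings, whose vectors are orthogonal to $E_k$. At an index $i\in B$ in the $r$th group, $\langle w_i,\mu_i\rangle=\cos(\varphi_k(i)-\psi)$ with $\psi\in\{\psi_{r-1},\psi_r\}$. This differs from 1 by at most $\delta$. Since $n\delta^2\le Cq^2/n$, (ii) follows. □

**Theorem 3.1**

For every family $\Pi$ of $q$ orderings and every $\lambda\in(0,1/2]$, there is a positive definite matrix $A$, with unit diagonal and smallest eigenvalue $\lambda$, such that

$$1-\rho(H)\le C\lambda\,q/n$$

for all $\omega\in(0,4/3]$. If $\lambda=1/2$, this holds for all $\omega\in(0,2)$. In particular, $\gamma(\Pi,\omega)\le Cq/n$ for all $\omega\in(0,2)$.

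**Proof**

In both cases $\sigma\ge1/4$. If $n<64q$, take all the $w_i$ equal. Then (2.2) gives $\nu_{\min}\le4\lambda$, which suffices.

Let $n\ge64q$, and let $h$ be the power of 2 with $n/(16q)<h\le n/(8q)$. For $k=1(1)q$ in turn, let $F_k$ and $G_k$ consist of the first $2h-1$ and the last $2h-1$ indices, in $\prec_k$, among those not yet chosen. The remaining set $\Omega$ has at least $n/2$ elements and lies between $F_k$ and $G_k$ in $\prec_k$. Apply Lemma 3.2 to $\Omega$.

Following $\prec_k$, divide $F_k$ into runs of lengths $1,2,4,\dots,h$, and $G_k$ into runs of lengths $h,\dots,4,2,1$. To the $r$th index of a run of length $s$ assign the vector

$$e_k\big(\pi(r-\tfrac12)/s+\pi/2\big).$$

This completes the definition of the matrix (3.1), which does not depend on $\omega$.

Put $d_s=2\sqrt q\sin(\pi/(2s))$. A $k$-path can use a run of length $s$ in two ways.

(a) With all coefficients equal to $\pm d_s$, it passes from $\pm\sqrt q\,e_k(0)$ to the opposite point along chords of the circle of radius $\sqrt q$. Then $\langle w_i,\mu_i\rangle=0$ on the run.

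(b) With all coefficients equal to $d_s/2$, or all equal to $-d_s/2$, it passes from the origin to either of the points $\pm\sqrt q\,e_k(0)$, or from either point to the origin. Then $|\langle w_i,\mu_i\rangle|\le\sqrt q$ on the run.

In both cases the squares of the coefficients sum to at most $\pi^2q/s$.

Let $f=\mathbf 1_B$. We claim that

$$f^TP_k^{-1}f\le Cq,\qquad k=1(1)q. \tag{3.3}$$

*Case I:* $\sigma>h$. By (2.1), $f^TP_k^{-1}f\le n/h\le16q$.

*Case II:* $1/4\le\sigma\le h$. Choose a run length $s$ with $\sigma\le s\le4\sigma$. The $k$-path waits at the origin until the run of length $s$ in $F_k$, and leaves the origin there as in (b). It traverses the longer runs as in (a), the signs being chosen so that it reaches $\sqrt q\,e_k(0)$. It then follows the path of Lemma 3.2. In $G_k$ it traverses the runs longer than $s$ as in (a), and returns to the origin in the run of length $s$. All other steps are zero.

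The path stays in $E_k$, so $u_i=0$ on $F_l\cup G_l$ for $l\ne k$. Therefore

$$|y|^2\le 4\pi^2q/s+Cq^2/n,\qquad |u|^2\le2qs+Cq^2/n .$$

Since $1/4\le\sigma\le n/(8q)$, Lemma 3.1 gives (3.3).

Finally, $Wf=0$ by Lemma 3.2(i), so $f^TA^{-1}f=|B|/\lambda\ge n/(8\lambda)$. The theorem follows from (2.2) and (3.3). □

**Remark:** Estimate (3.3) holds for each $k$ separately. The same matrix therefore gives the same bound if the orderings have arbitrary nonnegative weights summing to 1 and individual parameters $\omega_k$ in the stated range, even if these are chosen with knowledge of $A$.

When the orderings begin and end with different indices, the paths can leave the origin along chords as well. This gives a smaller bound.

**Theorem 3.2**

Let $n\ge64q$. Suppose there are disjoint sets $\Omega,F_1,G_1,\dots,F_q,G_q$ with $|\Omega|\ge n/4$ and $|F_k|,|G_k|\ge n/(16q)$. Suppose also that, in $\prec_k$, the set $F_k$ precedes and the set $G_k$ follows all the other sets in this list, $k=1(1)q$. Then

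$$\gamma(\Pi,\omega)\le \frac{C\omega}{1+(\omega n/q)^2},\qquad0<\omega<2 .$$

**Proof**

Take $\lambda=1/2$, so that $1/4\le1/(2\omega)\le\sigma\le1/\omega$. Apply Lemma 3.2 to $\Omega$. Let $e,e'$ be orthonormal vectors orthogonal to all the $E_k$, and put $o=\sqrt q\,e$.

Consider the quarter circle with center $o$ from the origin to $o+\sqrt q\,e_k(0)$. Inscribe $|F_k|$ equal chords in it, and assign their directions to the indices of $F_k$ in the order $\prec_k$. Treat $G_k$ in the same way, with the arc reversed. Assign $e'$ to all remaining indices.

The $k$-path follows the chords of $F_k$, then the path of Lemma 3.2 translated by $o$, and then the chords of $G_k$. It is closed, and $|y|^2\le Cq^2/n$.

Let $f_i=\mathbf 1_B(i)+\langle w_i,o\rangle$, so that $u_i=\mathbf 1_B(i)-\langle w_i,\mu_i-o\rangle$. This vanishes on $F_k\cup G_k$ by the chord property. It vanishes on $F_l\cup G_l$, $l\neq k$, because there $\mu_i-o\in E_k$. It also vanishes wherever $w_i=e'$. Hence $|u|^2\le Cq^2/n$, and Lemma 3.1 gives $f^TP_k^{-1}f\le C\sigma q^2/n$.

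Since $f=1$ on $B$ and $A\mathbf 1_B=\lambda\mathbf 1_B$, we have $f^TA^{-1}f\ge|B|/\lambda$. Together with the inequality for $\nu_{\min}$ in (2.2), this yields

$$\nu_{\min}/\lambda\le\min\{C\sigma q^2/n^2,\ 1/\sigma\},$$

which implies the assertion. □

## 4 Explicit Orderings

Let $q$ be prime and $n\ge q^2$. Assign to each index $i$ a pair $(\alpha_i,\beta_i)$ of residues modulo $q$ with $\beta_i\ne0$. Use the $q(q-1)$ pairs as evenly as possible, so that each occurs at most $2n/(q(q-1))$ times. Let $\prec_k$ sort the indices by

$$t_k(i)=(\alpha_i+k\beta_i)\bmod q\ \in\{0,\dots,q-1\},\qquad k=1(1)q, \tag{4.1}$$

with ties broken arbitrarily. These are the affine maps used in universal hashing [4].

Each $t_k$ takes each value at most $2n/q$ times, so (2.6) applies. For fixed $i$, the labels $t_1(i),\dots,t_q(i)$ run through all residues.

**Lemma 4.1**

If the vectors $g_k(t)$, $k=1(1)q$, $t=0(1)q-1$, have total sum zero, then

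$$\sum_{i=1}^n\Big|\sum_{k=1}^qg_k(t_k(i))\Big|^2\le\frac{4n}q\sum_{k,t}|g_k(t)|^2 .$$

**Proof**

Subtracting from each $g_k$ its mean over $t$ does not change the left side or increase the right side. So we may assume $\sum_tg_k(t)=0$ for every $k$.

For $k\ne l$, the pair $(\alpha+k\beta,\alpha+l\beta)$, with $\beta\neq0$, runs once through all pairs of distinct residues. Hence

$$\sum_{\alpha}\sum_{\beta\ne0}\Big|\sum_kg_k(\alpha+k\beta)\Big|^2=(q-1)\sum_{k,t}|g_k(t)|^2-\sum_{k\ne l}\sum_t\langle g_k(t),g_l(t)\rangle .$$

The right side equals $q\sum_{k,t}|g_k(t)|^2-\sum_t|\sum_kg_k(t)|^2$. Dropping the last term and multiplying by $2n/(q(q-1))$ proves the lemma. □

**Theorem 4.1**

If $q$ is prime and $n\ge q^2$, the orderings (4.1) satisfy

$$\gamma(\Pi,\omega)\ge c\,\frac{\omega(2-\omega)}{1+(\omega n/q)^2\log q},\qquad0<\omega<2 .$$

In particular, $\gamma(\Pi,\omega)\ge cq/(n\sqrt{\log q})$ for $\omega=q/(n\sqrt{\log q})$.

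**Proof**

Fix $A$ and $f$, and use the notation (2.5). Let $\ell=\lfloor\log q\rfloor$, $T_0=\{0\}$, and $T_j=\{2^{j-1},\dots,2^j-1\}$ for $j=1(1)\ell$. The sizes $h_j=|T_j|$ satisfy $h_{j+1}\le2h_j$ and $h_\ell>q/4$.

Let $z_j$ be the mean of the points $\xi_k(t)$ with $k=1(1)q$ and $t\in T_j$. Let $R_j^2$ be their mean squared distance from $z_j$, so that $R_0=0$. Put

$$r^j=f-V^Tz_j,\qquad Y_j^2=\frac1q\sum_k\ \sum_{i:\,t_k(i)\in T_j}(y_i^k)^2 .$$

Then $\sum_jY_j^2\le Y^2$. We shall bound $r^j$ in terms of $R_j$, and $R_{j+1}$ in terms of $R_j$ and $r^j$.

For each $i$ there are exactly $h_j$ values of $k$ with $t_k(i)\in T_j$. Averaging (2.5) over these values gives

$$r_i^j=\frac1{h_j}\sum_{k:\,t_k(i)\in T_j}\varepsilon_k(i)+\frac1{h_j}\Big\langle v_i,\sum_{k:\,t_k(i)\in T_j}\big(\xi_k(t_k(i))-z_j\big)\Big\rangle .$$

Apply the Cauchy–Schwarz inequality and (2.6) to the first term. Apply Lemma 4.1 to the second, with $g_k(t)=\xi_k(t)-z_j$ on $T_j$ and $g_k(t)=0$ elsewhere. We obtain

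$$|r^j|\le\sqrt{q/h_j}\,\Big(\theta Y_j+2\sqrt{n/q}\,R_j\Big). \tag{4.2}$$

Next we use the distance identity familiar from online least squares (cf. [5]). If $z$ is the partial sum in (2.4) before step $i$, then

$$|z+y_i^kv_i-z_j|^2-|z-z_j|^2=2y_i^kr_i^j-2\tau(y_i^k)^2\le2|y_i^k|\,|r_i^j| . \tag{4.3}$$

Sum (4.3) along the path from $\xi_k(s)$ to $\xi_k(t)$, where $s\in T_j$ and $t\in T_{j+1}$, and average over $k$, $s$ and $t$. Since the mean minimizes the mean squared distance,

$$R_{j+1}^2\le R_j^2+\frac2q\sum_k\ \sum_{i:\,t_k(i)\in T_j\cup T_{j+1}}|y_i^k|\,|r_i^j| .$$

Each $i$ occurs at most $3h_j$ times in this double sum. With $Z_j^2=Y_j^2+Y_{j+1}^2$, the Cauchy–Schwarz inequality and (4.2) give

$$R_{j+1}^2\le R_j^2+2\sqrt3\,Z_j\Big(\theta Y_j+2\sqrt{n/q}\,R_j\Big),\qquad j=0(1)\ell-1 .$$

Let $R=\max_jR_j$. Summing these inequalities and using $\sum_jZ_j^2\le2Y^2$, we find

$$R^2\le C\theta Y^2+C\sqrt{\ell n/q}\;YR,\qquad\text{hence}\qquad R^2\le C(\theta+\ell n/q)Y^2 .$$

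Now (4.2) with $j=\ell$ yields $|r^\ell|^2\le C\big(\omega^{-2}+\ell(n/q)^2\big)Y^2$. Also $|z_\ell|^2\le nY^2\le(n/q)^2Y^2$ by (2.6). Lemma 2.1 applies with $z=z_\ell$ and $\Lambda^2=(n/q)^2\log q$. □

## 5 Optimum SOR-Additive Method with $q$ Orderings

To remove the logarithm we take independent random labels and replace the plain averages of Section 4 by weighted ones. The weights are used only in the proof, and the method remains (1.2). Let

$$\mathcal A_p=\Big\{a\in\mathbb R^p:\ \sum_ka_k=1,\quad\sum_ka_k^2\le9/p\Big\}.$$

Equal weights would give the bound $C/p$ in the next lemma. The recursion in its proof is modelled on the self-balancing walk of [2].

**Lemma 5.1**

Let $\eta_1,\dots,\eta_p$ be independent random vectors with $|\eta_k|\le1$, and let $\bar\eta=\frac1p\sum_k\mathbb E\eta_k$. For every fixed matrix $\Gamma$ of Frobenius norm at most 1,

$$\mathbb E\min_{a\in\mathcal A_p}\Big|\Gamma\Big(\sum_ka_k\eta_k-\bar\eta\Big)\Big|^2\le\frac C{p^2}.$$

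**Proof**

Put $u_k=(\eta_k-\bar\eta)/16$ and $\zeta_k=u_k-\mathbb Eu_k$. Both have norm at most $1/8$, and $\sum_k\zeta_k=\sum_ku_k$. Define

$$S_0=0,\qquad s_k=\langle u_k,S_{k-1}\rangle,\qquad S_k=S_{k-1}-s_ku_k+\zeta_k .$$

Then $S_p=\sum_k(1-s_k)u_k$.

We first show that, for every fixed $g$ with $|g|\le1$ and every $r\le p$,

$$\mathbb E\exp\langle g,S_r\rangle\le\exp(1). \tag{5.1}$$

Let $g_r=g$ and $g_{k-1}=(I-u_ku_k^T)g_k$, so that $g_k$ depends only on $u_{k+1},\dots,u_r$. With $X_k=\langle g_k,u_k\rangle$ and $\bar X_k=\langle g_k,\mathbb Eu_k\rangle$, the recursion gives

$$\langle g,S_r\rangle=\sum_{k=1}^r(X_k-\bar X_k).$$

Since $|g_{k-1}|^2\le|g_k|^2-X_k^2$, we have $\sum_kX_k^2\le1$ and $|X_k|\le1/8$. The inequality $\exp(x-x^2)\le1+x$, valid for $|x|\le1/2$, shows that

$$\mathbb E\big[\exp(X_k-X_k^2-\bar X_k)\mid u_{k+1},\dots,u_r\big]\le(1+\bar X_k)\exp(-\bar X_k)\le1 .$$

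Integrating successively over $u_1,\dots,u_r$ gives $\mathbb E\exp(\langle g,S_r\rangle-\sum_kX_k^2)\le1$, and (5.1) follows.

Applied to $\pm g$, (5.1) bounds the second and fourth moments of $\langle g,S_r\rangle$ by absolute constants. Summing over the rows of $\Gamma$, we get $\mathbb E|\Gamma S_p|^2\le C$. Also, since $\zeta_k$ is independent of $S_{k-1}$, the martingale differences $d_k=\langle\zeta_k,S_{k-1}\rangle$ satisfy $\mathbb Ed_k^4\le C$. Burkholder's square function inequality [3] then gives

$$\mathbb E\Big(\sum_kd_k\Big)^4\le C\,\mathbb E\Big(\sum_kd_k^2\Big)^2\le Cp^2 .$$

Furthermore,

$$|S_k|^2-|S_{k-1}|^2=-2s_k^2+2d_k+|\zeta_k-s_ku_k|^2\le-s_k^2+2d_k+\tfrac1{32},$$

so $\sum_ks_k^2\le2\sum_kd_k+p/32$. By Markov's inequality, $\sum_ks_k^2\le p/4$ outside an event of probability at most $C/p^2$.

When this inequality holds, $\sum_k(1-s_k)\ge p/2$ and $\sum_k(1-s_k)^2\le9p/4$. The weights $a_k=(1-s_k)/\sum_l(1-s_l)$ then belong to $\mathcal A_p$ and give

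$$\Big|\Gamma\Big(\sum_ka_k\eta_k-\bar\eta\Big)\Big|\le\frac{32}p|\Gamma S_p| .$$

On the exceptional event, equal weights give a norm of at most 2. Taking expectations of the squares completes the proof. □

Since $A$ may depend on the orderings, we need an estimate that holds for all paths at once. Let $p=\lceil q/2\rceil$. A *configuration* consists of a set $\mathcal K\subset\{1,\dots,q\}$ of size $p$ and points $\chi_k(t)$, $k\in\mathcal K$, $t=0(1)q-1$, in the unit ball of a Euclidean space. Let $\bar\chi$ be the mean of these points. For $\mathbf t=(t_1,\dots,t_q)\in\{0,\dots,q-1\}^q$ put

$$\Delta(\mathbf t)=\min_{a\in\mathcal A_p}\Big|\sum_{k\in\mathcal K}a_k\chi_k(t_k)-\bar\chi\Big| .$$

We write $\mathbb E\Delta^2$ for the mean of $\Delta(\mathbf t)^2$ over all $\mathbf t$.

**Lemma 5.2**

Let $\mathbf t(1),\dots,\mathbf t(n)$ be independent and uniform on $\{0,\dots,q-1\}^q$. If $n\ge C_0q^6\log(2q)$, with $C_0$ a sufficiently large absolute constant, then with probability at least $1-\exp(-n/(8q^2))$ every configuration satisfies

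$$\frac1n\sum_{i=1}^n\Delta(\mathbf t(i))^2\le C\big(\mathbb E\Delta^2+q^{-2}\big). \tag{5.2}$$

**Proof**

Since $0\le\Delta^2/4\le1$, we have $\mathbb E\exp(\Delta^2/4)\le\exp(\mathbb E\Delta^2/2)$. For a fixed configuration, Markov's inequality therefore shows that the left side of (5.2) exceeds $2\mathbb E\Delta^2+q^{-2}$ with probability at most $\exp(-n/(4q^2))$.

A configuration has at most $q^2$ points, so after a linear isometry it lies in $\mathbb R^{q^2}$. The unit ball of this space has a $(1/q)$-net with at most $(3q)^{q^2}$ points. There are at most $2^q(3q)^{q^4}$ configurations of net points, and this number is at most $\exp(n/(8q^2))$ if $C_0$ is large. With the stated probability, the preceding bound holds for all of them.

Finally, $\sum_k|a_k|\le3$ on $\mathcal A_p$. Moving every point by at most $1/q$ thus changes $\Delta$ by at most $4/q$, and (5.2) follows for every configuration. □

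**Theorem 5.1**

There is an absolute constant $C_0$ with the following property. Let $n\ge C_0q^6\log(2q)$, and let $\Pi$ consist of $q$ independent, uniformly random orderings. With probability at least $1-2\exp(-n/(128q^2))$, both inequalities (1.5) hold for all $\omega\in(0,2)$.

**Proof**

Generate $\prec_k$ by sorting independent uniform numbers $U_k(i)\in[0,1)$, and let $t_k(i)=\lfloor qU_k(i)\rfloor$. Call a number *central* if it lies in $[1/(4q),\,1-1/(4q)]$.

Let $\Omega$ consist of the indices $i$ for which all the $U_l(i)$ are central. Let $F_k$, respectively $G_k$, consist of those for which $U_k(i)$ lies below, respectively above, the central interval, while all the other $U_l(i)$ are central. An index belongs to $\Omega$ with probability at least $1/2$, and to any given $F_k$ or $G_k$ with probability at least $1/(8q)$.

By the Chernoff bounds for binomial variables, outside an event of probability at most

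$$(q+1)^2\exp(-n/(64q))\le\exp(-n/(128q)),$$

the hypotheses of Thm 3.2 hold and each $t_k$ takes each value at most $2n/q$ times. Fix an outcome for which these statements and the conclusion of Lemma 5.2 hold. Thm 3.2 gives the upper bound in (1.5).

For the lower bound, let $A$, $\omega$ and $f\ne0$ be arbitrary. Let $\mathcal K$ consist of the $p$ indices $k$ with the smallest $|y^k|$, so that $|y^k|^2\le2Y^2$ on $\mathcal K$. Let $\eta_k(t)$ be the vector $y^k/(\sqrt2\,Y)$ with the entries having $t_k(i)\ge t$ replaced by zero. Then $|\eta_k(t)|\le1$.

The matrix $\Gamma=V/\sqrt n$ has Frobenius norm 1, so the points

$$\chi_k(t)=\Gamma\eta_k(t)=\frac{\xi_k(t)}{\sqrt{2n}\,Y},\qquad k\in\mathcal K,$$

form a configuration. Apply Lemma 5.1 to the now fixed functions $\eta_k(\cdot)$, evaluated at independent uniform arguments. It gives $\mathbb E\Delta^2\le C/q^2$. Hence $\sum_i\Delta(\mathbf t(i))^2\le Cn/q^2$ by (5.2).

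Put $z=\sqrt{2n}\,Y\bar\chi$. For each $i$, choose weights $a\in\mathcal A_p$ that attain $\Delta(\mathbf t(i))$. Since they sum to 1, (2.5) gives

$$f_i-\langle v_i,z\rangle=\sum_{k\in\mathcal K}a_k\varepsilon_k(i)+\Big\langle v_i,\sum_{k\in\mathcal K}a_k\xi_k(t_k(i))-z\Big\rangle .$$

Therefore

$$(f_i-\langle v_i,z\rangle)^2\le\frac{18}p\sum_{k\in\mathcal K}\varepsilon_k(i)^2+4nY^2\Delta(\mathbf t(i))^2 .$$

Summing over $i$ and using (2.6), we obtain

$$|f-V^Tz|^2\le36\,\theta^2Y^2+C(n/q)^2Y^2 .$$

Since $|z|^2\le2nY^2$ and $n\le(n/q)^2$, Lemma 2.1 applies with $\Lambda=n/q$. □

Combining Thms 3.1 and 5.1, we have

**Corollary 5.1**

If $n\ge C_0q^6\log(2q)$, then

$$c\,\frac qn\le\max_\Pi\ \sup_{0<\omega<2}\gamma(\Pi,\omega)\le C\,\frac qn ,$$

where the maximum is over all families of $q$ orderings. Every family satisfying (1.5) attains this order at $\omega=q/n$, and has $\gamma(\Pi,1)$ of exact order $q^2/n^2$.

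The $m$-step additive preconditioner $M_m=M(I+H+\dots+H^{m-1})^{-1}$ of [6] satisfies $M_m^{-1}A=I-H^m$. Its preconditioned spectrum thus lies in $[1/2,3/2]$ once $\rho(H)^m\le1/2$, which gives

**Corollary 5.2**

Let $n\ge C_0q^6\log(2q)$, let $\Pi$ satisfy (1.5), and let $\omega=q/n$. For every symmetric positive definite $A$, the ratio of the extreme eigenvalues of $M_m^{-1}A$ is at most 3 whenever $m\ge Cn/(q\lambda)$.

**Remarks:**

(i) One iteration consists of $2q$ independent sweeps. In the range of Thm 5.1, the guaranteed number of iterations falls by a factor of order $q$ at the optimum $\omega$, while the guaranteed total work keeps its order. At $\omega=1$ the guaranteed total work itself falls by a factor of order $q$. These statements concern the worst case (1.3) and assert no gain for a particular matrix.

(ii) For prime $q\le\sqrt n$ outside the range of Thm 5.1, a factor $\sqrt{\log q}$ remains between Thms 3.1 and 4.1. We have not determined the optimum order for $q$ much larger than $\sqrt n$. Nor have we decided whether specially designed orderings can improve on $q^2/n^2$ at $\omega=1$; by Thm 3.1 they cannot exceed order $q/n$.
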